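\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\tO}{\tilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gap}{\operatorname{gap}}

\title{Nearly Linear Time Algorithms for Computing Strong Converse Exponents to High Precision over Alphabets of Very Different Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The strong converse exponents of channel coding and lossy source coding are obtained by minimizing convex functions of a joint distribution on $\mathcal X\times\mathcal Y$. The algorithm families of Tridenski et al.\ and of Jitsumatsu and Oohama do this with an error inversely proportional to the number of iterations. We give two randomized algorithms whose cost is polylogarithmic in the reciprocal of the error. Up to logarithmic factors, the first takes $|\mathcal X||\mathcal Y|+k^{2.5}$ operations, where $k$ is the size of the smaller alphabet. This is nearly linear when the larger alphabet has at least $k^{1.5}$ letters. The second takes $N+n^3$ operations, where $n$ is the size of the input or reproduction alphabet and $N$ counts the letters and the nonzero transition probabilities or finite distortions. The bounds count operations on real numbers. They hold for every channel and source on finite alphabets, uniformly in the slope parameters. The first algorithm reduces the problem to logarithmically many linear programs. The second combines a known sparsification theorem with a moving barrier, which compensates for the merely linear growth of the Bregman divergence of the objective function.
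\end{abstract}

\section{Introduction}
The iteration of Arimoto \cite{A72} and Blahut \cite{B72} remains the standard way to evaluate a channel capacity or a rate distortion function. Arimoto \cite{A76} adapted it to exponent functions, including his strong converse exponent \cite{A73}. Tridenski, Somekh-Baruch and Zamir \cite{TSZ} gave a family of algorithms for the form of this exponent due to Dueck and K\"orner \cite{DK}. Jitsumatsu and Oohama \cite{JO} constructed the corresponding family for the source coding exponent of Csisz\'ar and K\"orner \cite{CK}. Their convergence theorems \cite[Theorems 2 and 4]{JO} give an error of order $1/T$ after $T$ iterations.

The aim of this paper is to make the cost polylogarithmic in $1/\varepsilon$, where $\varepsilon$ is the error, while keeping it nearly linear in the size of the problem. Table~\ref{tab} summarizes the results. For a channel, $n$ is the number of inputs and $m$ is the number of outputs. For a source, $n$ is the number of reproduction letters and $m$ is the number of source letters. We put $k=\min\{m,n\}$. The number $N$ is $m+n$ plus the number of nonzero transition probabilities, or of finite distortions. The symbol $\tO$ hides a power of $\log(mn/\varepsilon)$.

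\begin{table}[h]
\caption{Cost of computing a strong converse exponent with error $\varepsilon$ at fixed slopes}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}\hline
Method & Operations & Cost is $\tO(mn)$ when\\\hline
Alternating minimization \cite{A76,TSZ,JO} & $\tO(N/\varepsilon)$ & $1/\varepsilon$ is polylogarithmic\\
General cutting plane method \cite{LSW} & $\tO(kN+k^3)$ & $k$ is polylogarithmic\\
General interior point method \cite{LSZ} & $\tO((m+n)^{2.38})$ & \\
General interior point method \cite{LPTWY} & $\tO(mn+k^6\sqrt{m+n})$ & $m+n\ge k^{10}$\\\hline
Theorem~\ref{main}(a) & $\tO(mn+k^{2.5})$ & $m+n\ge k^{1.5}$\\
Theorem~\ref{main}(b) & $\tO(N+n^3)$ & $m\ge n^2$; it is $\tO(N)$ if $N\ge n^3$\\\hline
\end{tabular}
\end{table}

A sharper analysis of the existing iterations cannot achieve this aim. Take one source letter and two reproduction letters with weights $e^{-\nu d}$ equal to $1$ and $1-\varepsilon$. Each step of the member $\boldsymbol t_3$ of the family in \cite{JO} multiplies the ratio of the two probabilities by $1-\varepsilon$. From the uniform distribution, the error at slope $\lambda$ therefore stays above $\lambda\varepsilon/3$ for about $1/(2\varepsilon)$ steps.

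Later work on R\'enyi capacities has produced further alternating algorithms \cite{KKY}, a mirror descent framework that recovers Arimoto's rate \cite{CL}, and quantum extensions \cite{CTL}. The worst-case guarantees that we know of in this line of work are polynomial in $1/\varepsilon$. Exponential convergence of the Arimoto--Blahut algorithm is known under nondegeneracy conditions, at a rate that depends on the channel \cite{NTHW}. Smoothness relative to the entropy, the property behind the rate $1/T$, does not by itself allow a deterministic first-order method to be faster \cite{AO}.

High precision is also available from general convex programming. Rows two to four of Table~\ref{tab} show what general methods give when applied to the problem or to its dual. The closest to our work is that of Liu, Peng, Tang, Weng and Yang \cite{LPTWY}, which treats a wider class of problems and is nearly linear once $m+n\ge k^{10}$. Theorem~\ref{main}(a) lowers this threshold to $k^{1.5}$. Theorem~\ref{main}(b) removes the factor $n$ in front of $N$ from the cutting plane bound for $m\ge n$. For alphabets of comparable size our bounds do not improve on \cite{LSZ}, and for moderate $\varepsilon$ first-order methods can be cheaper. We make no claim about practical speed.

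We use two published results as subroutines: the linear programming algorithm of van den Brand et al.\ \cite{BLL} and the sparsification theorem of Jambulapati, Lee, Liu and Sidford \cite{JLLS}. Several other ingredients are also familiar. These are piecewise linear approximation of separable convex functions \cite{HS}, iterative refinement \cite{AKPS}, barrier methods \cite{NN}, and the use of an exact gradient with sampled curvature \cite{PW}.

The main difficulty lies in part (b). Refinement with sparsifiers gives high precision for $\ell_p$ regression with $1<p\le2$ \cite{JLLS}, where the Bregman divergence grows faster than linearly. Our divergence grows only linearly. The sampling error at the optimum can then be much larger than the current error of the objective function. We control it with a barrier placed at half of the previous iterate.

Section~\ref{sec:def} defines the exponents and states the main theorem. Sections~\ref{sec:pl} and~\ref{sec:sp} describe the two algorithms. Section~\ref{sec:low} shows that the term $mn$ is necessary and that the problem contains linear programming. Auxiliary proofs are collected in the appendices.

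\section{Definitions of exponent functions and the main theorem}
\label{sec:def}
All alphabets are finite and logarithms are natural. We write $|p|$ for the sum of the entries of $p$. Inequalities between vectors are entrywise. Arithmetic operations, comparisons, $\exp$ and $\log$ on real numbers have unit cost.

\subsection{Exponent functions in channel coding}
For a channel $W$ with cost function $c\ge0$, let
\begin{equation}
\Theta^{(\lambda,\mu)}(q)=D(q_{Y|X}\|W|q_X)-\lambda I(q_X,q_{Y|X})+\mu\,\mathrm E_q[c(X)].
\end{equation}
The exponent $G_{\rm DK}(R,\Gamma)$ is the minimum of $D(q_{Y|X}\|W|q_X)+|R-I(q_X,q_{Y|X})|^+$ over joint distributions $q$ with $\mathrm E_q[c(X)]\le\Gamma$. By \cite[Section III]{JO},
\begin{equation}
G_{\rm DK}(R,\Gamma)=\max_{0\le\lambda\le1}\sup_{\mu\ge0}\Big\{\min_q\Theta^{(\lambda,\mu)}(q)+\lambda R-\mu\Gamma\Big\}.\label{GDK}
\end{equation}

\subsection{Exponent functions in lossy source coding}
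Let $P_X$ be a source and $d\ge0$ a distortion measure with $\min_yd(x,y)=0$ for each $x$. Let
\begin{equation}
\Theta_{\rm s}^{(\lambda,\mu)}(q)=D(q_X\|P_X)+\lambda I(q_X,q_{Y|X})+\mu\,\mathrm E_q[d(X,Y)].
\end{equation}
The exponent $G_{\rm CK}(R,\Delta)$ is the minimum over $q_X$ of $D(q_X\|P_X)+|R(\Delta|q_X)-R|^+$, where $R(\Delta|q_X)$ is the rate distortion function. For finite $d$, \cite[Section V]{JO} gives
\begin{equation}
G_{\rm CK}(R,\Delta)=\max_{0\le\lambda\le1}\sup_{\mu\ge0}\Big\{\min_q\Theta_{\rm s}^{(\lambda,\mu)}(q)-\lambda R-\mu\Delta\Big\}.\label{GCK}
\end{equation}
At fixed slopes we also allow $d(x,y)=\infty$. Then $q(x,y)$ must vanish and $e^{-\nu d(x,y)}$ is read as zero.

\subsection{A common form}
Fix $\lambda\in(0,1)$ and $\nu\ge0$, and let $\Theta$ stand for $\Theta^{(\lambda,\lambda\nu)}$ or $\Theta_{\rm s}^{(\lambda,\lambda\nu)}$. Define a nonnegative $m\times n$ matrix $A$, weights $P_i$ and an exponent $\beta$ by
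\begin{align*}
\text{channel:}\quad&(i,j)=(y,x),&\beta&=1-\lambda,&P_i&=1,&A_{ij}&=\{W(y|x)e^{-\lambda\nu c(x)}\}^{1/\beta},\\
\text{source:}\quad&(i,j)=(x,y),&\beta&=\lambda,&P_i&=P_X(x),&A_{ij}&=e^{-\nu d(x,y)}.
\end{align*}
We discard zero rows and rows with $P_i=0$, and put
\begin{equation}
\Phi(p)=\sum_iP_i(Ap)_i^\beta,\qquad q^p(i,j)=\frac{P_i(Ap)_i^{\beta-1}A_{ij}p_j}{\Phi(p)}.
\end{equation}
Let $\Phi^*$ be the maximum of $\Phi$ over probability vectors. The following lemma is contained in \cite{JO}.

\begin{lemma}\label{common}
We have $\Theta(q^p)\le-\log\Phi(p)$ and $\Theta(q)\ge-\log\Phi(q_J)$. Hence $\min_q\Theta(q)=-\log\Phi^*$.
\end{lemma}
\begin{IEEEproof}
In both cases $\Theta(q)=\mathrm E_q\log\{q_I^{1-\beta}q_{I|J}^\beta/(P_IA_{IJ}^\beta)\}$. Therefore
\[
\Theta(q)+\beta D(q_J\|p)=-\log\Phi(p)+D(q_I\|q^p_I)+\beta D(q_{J|I}\|q^p_{J|I}|q_I).
\]
Take $q=q^p$ for the first inequality and $p=q_J$ for the second.
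\end{IEEEproof}

It thus suffices to find a probability vector $p$ with $\Phi(p)\ge e^{-\varepsilon}\Phi^*$. We call such a vector $\varepsilon$-optimal.

\subsection{Main theorem}
\begin{theorem}\label{main}
Let $\lambda\in(0,1)$, $\nu\ge0$ and $\varepsilon\in(0,1)$. For every channel and every source as above, a randomized algorithm returns, with probability at least $2/3$, a joint distribution $q$ with $\Theta(q)\le\min\Theta+\varepsilon$. This can be done
\begin{enumerate}
\item[(a)] in $\tO(mn+k^{2.5})$ operations, and
\item[(b)] in $\tO(N+n^3)$ operations, when the nonzero transition probabilities or finite distortions are given as a list.
\end{enumerate}
The hidden factors depend only on $\log(mn/\varepsilon)$. They do not depend on $\lambda$, $\nu$, $W$, $c$, $P_X$ or $d$.
\end{theorem}

The value $\Theta(q)$ costs $O(N)$ operations. Repeating the algorithm and keeping the best output therefore makes the failure probability exponentially small in the number of runs.

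\begin{corollary}\label{rate}
Let $R\ge0$. If $\Gamma>\min_xc(x)$, then $G_{\rm DK}(R,\Gamma)$ can be computed with error $\varepsilon$ within either bound of Theorem~\ref{main}. If $\Delta>0$ and $d$ is finite, then $G_{\rm CK}(R,\Delta)$ can be computed with error $\varepsilon$ within bound (a). The success probability is at least $2/3$.
\end{corollary}
See Appendix~\ref{app:rate} for the proof.

\section{An algorithm based on piecewise linear surrogate functions}
\label{sec:pl}
Put $Q=mn/\varepsilon$. The subroutines quoted below succeed with high probability, meaning that the failure probability is inverse polynomial in the dimensions. We call them polylogarithmically many times in $Q$. If necessary we pad their inputs with polylogarithmically many dummy rows and variables, so that all calls succeed with probability at least $2/3$. The analysis assumes that they do. A run that exceeds the stated cost is stopped.

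\subsection{Normalization}
We remove the constraint $|p|=1$ by using the convex function
\begin{equation}
F(p)=|p|-\Phi(p)/\beta,\qquad p\ge0,
\end{equation}
and we write $\gap(p)=F(p)-\min F$. The unit vectors are denoted by $e_j$.

\begin{lemma}\label{norm}
It suffices to prove Theorem~\ref{main} when $n\ge2$, $1-\beta\ge1/Q$, and
\begin{equation}
\max_jA_{ij}=1,\qquad \frac{\varepsilon}{4m}\le P_i\le1\quad\text{for all }i,\qquad\max_j\Phi(e_j)=1.\label{normal}
\end{equation}
Under these conditions:
\begin{enumerate}
\item[(a)] $F$ has a minimizer $p^*$ with $1\le|p^*|\le n$;
\item[(b)] $|p|\le2n+2\gap(p)/(1-\beta)$ for all $p\ge0$;
\item[(c)] if $p\ne0$ and $\gap(p)\le\eta:=(1-\beta)\varepsilon/2$, then $p/|p|$ is $\varepsilon$-optimal.
\end{enumerate}
\end{lemma}
See Appendix~\ref{app:norm} for the proof. We assume these conditions in the rest of this section and in Section~\ref{sec:sp}.

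\subsection{Minimization of a sum of convex functions}
\begin{theorem}[{\cite[Theorems 1.1 and 1.2]{BLL}}]\label{lp}
Let $M\in\mathbb R^{r\times s}$ with $r\ge s$, $b\in\mathbb R^s$ and $c\in\mathbb R^r$ have entries of absolute value at most $\Lambda\ge1$. Let $\tau\in(0,1)$. Each of the following can be done with high probability in $rs+s^{2.5}$ operations, up to a power of $\log(r\Lambda/\tau)$.
\begin{enumerate}
\item[(a)] Find $z\in\mathbb R^s$ that minimizes $\|Mz+c\|_1$ to within $\tau$.
\item[(b)] If $\{x\in[0,1]^r:M^Tx=b\}$ is nonempty, find $x\in[0,1]^r$ such that $\|M^Tx-b\|_\infty\le\tau$ and $\ip cx$ exceeds its minimum on that set by at most $\tau$.
\end{enumerate}
\end{theorem}

The next lemma extends this bound to convex functions.

\begin{lemma}\label{solver}
Let $G(p)=\ip cp+\sum_{i=1}^rf_i(\ip{a_i}p)$ and let $K\subset[-\Lambda,\Lambda]^n$ be a nonempty closed box, where $\Lambda\ge1$. Suppose that the entries of $c$ and of the $a_i$ have absolute value at most $\Lambda$. Suppose also that each $f_i:\mathbb R\to\mathbb R$ is convex, $\Lambda$-Lipschitz and computable in $O(1)$ operations. For $\tau\in(0,1)$, a point $p\in K$ with $G(p)\le\min_KG+\tau$ can be found with high probability in $rn+\min\{r,n\}^{2.5}$ operations, up to a power of $\log(rn\Lambda/\tau)$.
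\end{lemma}

\begin{algorithm}
\caption{Computation of $\min_KG$}\label{alg1}
\begin{algorithmic}
\Require $G$, $K$, $\Lambda$ and $\tau$ as in Lemma~\ref{solver}.
\State Choose $p^{[0]}\in K$. Put $h=\tau/(8r\Lambda)$ and $L=\lceil\log_2(2n\Lambda^2/h)\rceil$.
\For{$t=0,1,2,\dots$}
\State Put $z_i=\ip{a_i}{p^{[t]}}$.
\State Let $\hat f_i$ interpolate $f_i$ linearly at the knots $z_i$ and $z_i\pm2^lh$, $0\le l\le L$.
\State Let $p^{[t+1]}\in K$ minimize $\hat G(p)=\ip cp+\sum_i\hat f_i(\ip{a_i}p)$ to within $\tau/8$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{IEEEproof}
We use Algorithm~\ref{alg1}, with $\hat f_i$ continued linearly beyond its extreme knots. Each $\hat f_i$ is convex and $\Lambda$-Lipschitz. The knots span all values of $\ip{a_i}p$ on $K$, so $\hat G\ge G$ on $K$.

For $z$ in this range we claim that
\begin{equation}
\hat f_i\Big(\frac{z_i+z}2\Big)\le\frac{f_i(z_i)+f_i(z)}2+\Lambda h.\label{mid}
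\end{equation}
If $|z-z_i|<h$, this follows from the Lipschitz property. Otherwise some knot $b$ lies between $(z_i+z)/2$ and $z$. By convexity of $\hat f_i$, the left side is at most the value at $(z_i+z)/2$ of the chord of $f_i$ from $z_i$ to $b$. By convexity of $f_i$, this chord lies below the chord from $z_i$ to $z$. This proves (\ref{mid}).

Let $\bar p$ minimize $G$ on $K$. Then
\[
G(p^{[t+1]})\le\hat G(p^{[t+1]})\stackrel{\rm(a)}\le\hat G\Big(\frac{p^{[t]}+\bar p}2\Big)+\frac\tau8
\stackrel{\rm(b)}\le\frac{G(p^{[t]})+G(\bar p)}2+\frac\tau4 .
\]
Step (a) uses the choice of $p^{[t+1]}$, and step (b) uses (\ref{mid}). The initial error is polynomial in $rn\Lambda$, so $O(\log(rn\Lambda/\tau))$ iterations suffice. It remains to minimize $\hat G$.

Suppose $r\ge n$. A convex piecewise linear function is an affine function plus a nonnegative combination of the functions $|z-b|$ over its knots $b$. Collect all linear parts into $\ip{c'}p$. Replace this term by $|\ip{c'}p+C|$ with $C=\Lambda\|c'\|_1$, which changes it only by a constant on $K$. Writing $K=\prod_j[l_j,u_j]$, add $\Lambda'\sum_j(|p_j-l_j|+|p_j-u_j|)$. Here $\Lambda'$ is a polynomial bound on the partial derivatives of the other terms. The added term is constant on $K$, and clipping a point to $K$ does not increase the total. We obtain an $\ell_1$ regression problem with $O(rL)$ rows and $n$ columns, to which Theorem~\ref{lp}(a) applies.

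Suppose $r<n$. Let $b_{i0}<b_{i1}<\cdots$ be the knots of $\hat f_i$. Introduce variables $x_{il}\in[0,1]$ and the $r$ constraints
\[
\ip{a_i}p=b_{i0}+\sum_l(b_{il}-b_{i,l-1})x_{il}.
\]
Replace $\hat f_i$ by $f_i(b_{i0})+\sum_l\{f_i(b_{il})-f_i(b_{i,l-1})\}x_{il}$. Since the slopes increase, this is at least the value of $\hat f_i$ at the right side of the constraint. Equality holds when the segments are filled in order. After rescaling $K$ to the unit cube, we have a linear program with $r$ constraints and $n+O(rL)$ variables whose value is $\min_K\hat G$. Apply Theorem~\ref{lp}(b) with tolerance $\tau/(16r\Lambda)$. The violation of the constraints costs at most $\tau/16$ in $\hat G$, so the total error is at most $\tau/8$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{main}(a)]
Let $K=[\eta/(2n),n]^n$. Raising the small entries of $p^*$ to $\eta/(2n)$ gives a point of $K$ with gap at most $\eta/2$, because $\Phi$ is nondecreasing. On $K$ we have $(Ap)_i\ge\eta/(2n)$ by (\ref{normal}). The function $-P_iz^\beta/\beta$ is $(2n/\eta)$-Lipschitz for $z\ge\eta/(2n)$, and we continue it linearly below that point. Lemma~\ref{solver} with $\tau=\eta/2$ gives a point with gap at most $\eta$. Lemmas~\ref{norm}(c) and~\ref{common} complete the proof.
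\end{IEEEproof}

\section{An algorithm based on sparsified surrogate functions}
\label{sec:sp}
We now reduce the problem to $O(\log^2Q)$ problems with $\tO(n^2)$ rows each. Every reduction costs $\tO(N+n^3)$ operations.

\subsection{The Bregman divergence and its sparsification}
For positive vectors $p$ and $w$, the Bregman divergence of $F$ is
\begin{equation}
B(p,w)=F(p)-F(w)-\ip{\nabla F(w)}{p-w}=\sum_iP_i(Aw)_i^\beta\,\ell\Big(\frac{(Ap)_i}{(Aw)_i}\Big),\label{breg}
\end{equation}
where
\[
\ell(t)=t-1-\frac{t^\beta-1}\beta,\qquad\ell''(t)=(1-\beta)t^{\beta-2}.
\]
Since $(Aw)_i\ge A_{ij}w_j$, the normalization (\ref{normal}) gives
\begin{equation}
1-w_j^{\beta-1}\le\nabla_jF(w)=1-\sum_iP_iA_{ij}(Aw)_i^{\beta-1}\le1.\label{grad}
\end{equation}

\begin{theorem}[{\cite[Theorem 1.1]{JLLS}}]\label{spars}
Let $S(x)=\sum_{i=1}^mf_i(\ip{a_i}x)$ on $\mathbb R^n$, where each $f_i\ge0$ is computable in $O(1)$ operations. Suppose that, for fixed constants $C,\theta>0$, each $h=\sqrt{f_i}$ satisfies
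\begin{equation}
|h(z)-h(z')|\le Ch(z-z'),\qquad h(tz)\ge t^\theta h(z)\quad(t\ge1).\label{auto}
\end{equation}
Let $0<\delta<1/2$ and $0<S_0<S_1$. There are weights $s_i\ge0$ such that
\[
\Big|\sum_is_if_i(\ip{a_i}x)-S(x)\Big|\le\delta S(x)\qquad\text{whenever }S_0\le S(x)\le S_1.
\]
Up to a power of $\log(mnS_1/(\delta S_0))$, at most $n/\delta^2$ weights are nonzero, and they can be computed with high probability in $m+n^3+\sum_i\mathrm{nnz}(a_i)$ operations. Here $\mathrm{nnz}$ counts nonzero entries.
\end{theorem}

We need two properties of $\ell$. See Appendix~\ref{app:scalar} for their proofs.

\begin{lemma}\label{ext}
There is a convex function $f\ge0$ on $\mathbb R$, computable in $O(1)$ operations, with $f(z)=\ell(1+z)$ for $z\ge-1/2$ and $|f'|\le9$, such that $\sqrt f$ satisfies (\ref{auto}) with $C=36$ and $\theta=1/2$.
\end{lemma}

\begin{lemma}\label{tri}
Let $M\ge1$. If positive vectors satisfy $p\ge w/2$ and $u\le Mw$, then
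\[
B(p,w)\le9M\{B(p,u)+B(w,u)\}.
\]
\end{lemma}

Apply Theorem~\ref{spars} with $f_i=P_i(Aw)_i^\beta f$, with $a_i$ the $i$th row of $A$ divided by $(Aw)_i$, and with $x=p-w$. For $p\ge w/2$ we have $S(x)=B(p,w)$. Denote the weighted sum by $\tilde B(p,w)$. It is convex in $p$, and
\begin{equation}
|\tilde B(p,w)-B(p,w)|\le\delta B(p,w)+2S_0\qquad\text{if }p\ge w/2\text{ and }B(p,w)\le S_1.\label{err}
\end{equation}
To see this when $0<S(x)<S_0$, scale $x$ up until $S=S_0$; both sums are nondecreasing along rays. If $S(x)=0$, both sums vanish. Taking $x$ to be the positive multiple of $w$ with $S(x)=S_0$ also gives
\begin{equation}
\sum_is_iP_i(Aw)_i^\beta\le2\Phi(w).\label{weights}
\end{equation}

\subsection{The moving barrier}
We call a positive vector $v$ \emph{$g$-centered} if
\begin{equation}
\nabla F(v)\ge0,\qquad\ip{\nabla F(v)}v\le2g,\qquad\gap(v)\le g.\label{cent}
\end{equation}
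The all-ones vector is $n$-centered. This follows from (\ref{grad}) and the inequality $\gap(v)\le\ip{\nabla F(v)}{v-p^*}$.

Let $v$ be $g$-centered with $g\le n$. Put
\begin{equation}
\gamma=\frac g{8n},\qquad U=\frac{8n}{1-\beta},\qquad H(p)=F(p)-\gamma\sum_j\log(p_j-v_j/2).
\end{equation}
The function $H$ has a unique minimizer $u$ on $\{p>v/2\}$, and
\begin{equation}
\nabla_jF(u)=\frac\gamma{u_j-v_j/2}.\label{stat}
\end{equation}
In particular $u_j-v_j/2\ge\gamma$ by (\ref{grad}). Write
\[
\rho_j(p)=\frac{p_j-v_j/2}{u_j-v_j/2},\qquad\psi(t)=t-1-\log t.
\]
Then (\ref{stat}) gives
\begin{equation}
\mathcal E(p):=H(p)-H(u)=B(p,u)+\gamma\sum_j\psi(\rho_j(p)).\label{excess}
\end{equation}
We will often use the inequality $\psi(t)\ge t/2-1$.

\begin{lemma}\label{phase}
The following statements hold.
\begin{enumerate}
\item[(a)] $\gap(u)\le5g/8$ and $\ip{\nabla F(u)}u\le5g/4$.
\item[(b)] If $\mathcal E(p)\le g$, then $B(p,v)\le5g$ and $|p|\le U$.
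\item[(c)] If $\mathcal E(w)\le\gamma^3/(12U^2)$, then $w$ is $(3g/4)$-centered.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) By convexity and (\ref{stat}), every $p\ge0$ satisfies
\begin{equation}
F(u)-F(p)\le\ip{\nabla F(u)}{u-p}=n\gamma-\ip{\nabla F(u)}{p-v/2}.\label{cmp}
\end{equation}
Taking $p=(v+p^*)/2$ gives $\gap(u)\le g/2+n\gamma=5g/8$. Taking $p=v$ gives $F(u)-F(v)\le n\gamma$, and also $\ip{\nabla F(u)}{v/2}\le g+n\gamma$. Hence $\ip{\nabla F(u)}u\le g+2n\gamma=5g/4$.

(b) By (\ref{stat}) and (\ref{excess}),
\[
F(p)-F(u)=B(p,u)+\gamma\sum_j(\rho_j(p)-1)\le2\mathcal E(p)+n\gamma\le2g+n\gamma.
\]
Since $\nabla F(v)\ge0$, we obtain
\[
B(p,v)\le F(p)-F(v)+\ip{\nabla F(v)}v\le4g+2n\gamma\le5g.
\]
Moreover $\gap(p)\le3g\le3n$, so $|p|\le U$ by Lemma~\ref{norm}(b).

(c) Put $\sigma=\gamma/(2U)\le1/256$. By (\ref{excess}), $\psi(\rho_j(w))\le\sigma^2/3$. Hence $|\rho_j(w)-1|\le\sigma$ and $|w_j-u_j|\le\sigma u_j$.

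The sum in (\ref{grad}) is at most one at $u$, and it changes by a factor between $1-2\sigma$ and $1+2\sigma$ when $u$ is replaced by $w$. Thus $|\nabla_jF(w)-\nabla_jF(u)|\le2\sigma$. As $\nabla_jF(u)\ge\gamma/U=2\sigma$, we get $\nabla F(w)\ge0$. Finally, using $\gamma\le g/16$,
\begin{align*}
\ip{\nabla F(w)}w&\le(1+\sigma)(5g/4+2\sigma U)\le3g/2,\\
\gap(w)&\le\gap(u)+\ip{\nabla F(w)}{w-u}\le5g/8+\sigma U\le3g/4.
\end{align*}
\end{IEEEproof}

\subsection{The algorithm and its convergence}
To minimize $H$, we keep the gradient and the barrier exact and sparsify only $B$. At a point $w$ define
\begin{align}
\tilde H_w(p)&=F(w)+\ip{\nabla F(w)}{p-w}+\tilde B(p,w)-\gamma\sum_j\log(p_j-v_j/2),\\
K_w&=\{p:\max\{w_j/2,\ (v_j+\gamma)/2\}\le p_j\le U\text{ for all }j\}.
\end{align}
Thus $\tilde H_w-H=\tilde B(\cdot,w)-B(\cdot,w)$. The procedure is shown in Algorithm~\ref{alg2}.

\begin{algorithm}
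\caption{Computation of $\min F$ with sparsified surrogate functions}\label{alg2}
\begin{algorithmic}
\Require $A$, $P$, $\beta$ and $\varepsilon$, normalized as in Lemma~\ref{norm}.
\State Put $v=(1,\dots,1)$, $g=n$ and $\delta=10^{-4}/\sqrt n$.
\While{$g>\eta$}
\State Put $\gamma=g/(8n)$, $w=v$ and $E=100\delta g$.
\Repeat
\State Compute $\tilde B(\cdot,w)$ with parameters $\delta$, $S_0=E/100$ and $S_1=E/(20\delta)$.
\State Find $w'\in K_w$ that minimizes $\tilde H_w$ to within $\tau=\min\{E/100,\gamma/10\}$.
\State Put $w\gets w'$ and $E\gets3E/4$.
\Until{$E\le\gamma^3/(12U^2)$}
\State Put $v\gets w$ and $g\gets3g/4$.
\EndWhile
\State \Return $v/|v|$.
\end{algorithmic}
\end{algorithm}

The next lemma shows that an inner step does two things. It lowers the error, and it keeps every coordinate of the new point from being too small compared with $u$. The second property is what allows Lemma~\ref{tri} to be used in the following step.

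\begin{lemma}\label{step}
Consider one inner step. Suppose that
\begin{enumerate}
\item[(i)] some $p^\circ\in K_w$ has $\mathcal E(p^\circ)\le E/2$ and $\rho_j(p^\circ)\ge1/2$ for all $j$;
\item[(ii)] every $p\in K_w$ with $\mathcal E(p)\le E$ has $B(p,w)\le E/(20\delta)$.
\end{enumerate}
Then $\mathcal E(w')\le3E/4$ and $u\le(8+8E/\gamma)w'$.
\end{lemma}
\begin{IEEEproof}
By (ii) and (\ref{err}), $|\tilde H_w-H|\le0.07E$ on the set $\mathcal L=\{p\in K_w:\mathcal E(p)\le E\}$. Consequently, every $p\in\mathcal L$ with $\tilde H_w(p)\le\tilde H_w(p^\circ)+\tau$ satisfies
\[
\mathcal E(p)\le E/2+0.14E+\tau\le0.65E.
\]
No point of $K_w\setminus\mathcal L$ can satisfy $\tilde H_w(p)\le\tilde H_w(p^\circ)+\tau$. Otherwise the segment from $p^\circ$ to it would contain a point with $\mathcal E=E$. By convexity of $\tilde H_w$ that point would satisfy the same inequality, contradicting the last display. It follows that both $w'$ and the exact minimizer $\hat p$ of $\tilde H_w$ on $K_w$ have $\mathcal E\le0.65E$.

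The function $\tilde H_w$ is a convex function plus the barrier. The optimality of $\hat p$ therefore gives, for all $p\in K_w$,
\begin{equation}
\tilde H_w(p)-\tilde H_w(\hat p)\ge\gamma\sum_j\psi\Big(\frac{\rho_j(p)}{\rho_j(\hat p)}\Big).\label{strong}
\end{equation}
At $p=p^\circ$ the left side is at most $E/2+0.14E\le E$. Hence $\rho_j(p^\circ)/\rho_j(\hat p)\le2+2E/\gamma$. At $p=w'$ the left side is at most $\gamma/10<\gamma\psi(1/2)$. Hence $\rho_j(w')\ge\rho_j(\hat p)/2$.

Together with (i), these bounds give $1/\rho_j(w')\le8+8E/\gamma$. The claim follows because $u_j/w'_j\le\max\{1,1/\rho_j(w')\}$.
\end{IEEEproof}

\begin{proposition}\label{inner}
If $v$ is $g$-centered at the start of an outer iteration, then the inner loop ends with a $(3g/4)$-centered point.
\end{proposition}
\begin{IEEEproof}
Put $M=8+6400\delta n$. Throughout the loop $E\le100\delta g\le g$, so $8+8E/\gamma\le M$. The choice of $\delta$ ensures that
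\begin{equation}
18M\le\frac1{20\delta}.\label{choice}
\end{equation}
We show by induction that, after each step and the updates of $w$ and $E$,
\begin{equation}
\mathcal E(w)\le E,\qquad u\le Mw.\label{inv}
\end{equation}

In the first step $w=v$. Take $p^\circ=u$, which lies in $K_v$ by (\ref{stat}) and Lemma~\ref{phase}(b). Condition (ii) of Lemma~\ref{step} is given by Lemma~\ref{phase}(b), since $E/(20\delta)=5g$.

In a later step take $p^\circ=(w+u)/2$. Then $p^\circ\ge w/2$, and $\rho_j(p^\circ)\ge1/2$ because $w>v/2$. Hence $p^\circ_j\ge(v_j+\gamma)/2$. Convexity gives $\mathcal E(p^\circ)\le E/2$, and Lemma~\ref{phase}(b) gives $|p^\circ|\le U$. Thus (i) holds. For $p\in K_w$ with $\mathcal E(p)\le E$,
\[
B(p,w)\stackrel{\rm(a)}\le9M\{B(p,u)+B(w,u)\}\stackrel{\rm(b)}\le18ME\stackrel{\rm(c)}\le\frac E{20\delta}.
\]
Step (a) uses Lemma~\ref{tri} and (\ref{inv}). Step (b) uses (\ref{excess}) and (\ref{inv}), and step (c) is (\ref{choice}). Thus (ii) holds.

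In both cases Lemma~\ref{step} yields (\ref{inv}) for the new values. When the loop stops, Lemma~\ref{phase}(c) applies.
\end{IEEEproof}

The scale of $\delta$ comes from a balance between the two cases. The first step leaves a coordinate ratio $M$ of order $\delta n$, and the later steps contract when $\delta M$ is small.

\begin{IEEEproof}[Proof of Theorem~\ref{main}(b)]
By Proposition~\ref{inner}, $v$ is always $g$-centered. The output is therefore $\varepsilon$-optimal by Lemma~\ref{norm}(c).

The numbers $U$, $1/\eta$, $1/\gamma$ and $1/\tau$ are bounded by powers of $Q$. Each of the two loops thus has $O(\log Q)$ iterations. In an inner step the gradient costs $O(N)$ operations. The sparsifier costs $\tO(N+n^3)$ operations and has $\tO(n/\delta^2)=\tO(n^2)$ terms.

We minimize $\tilde H_w$ by Lemma~\ref{solver}, counting each barrier term as one more function $f_i$. These terms are $2$-Lipschitz on $K_w$, and we continue them linearly below it. All iterates satisfy $\gamma/2\le w_j\le U$, and $A_{ij}/(Aw)_i\le1/w_j$. By (\ref{grad}), (\ref{weights}) and Lemma~\ref{ext}, the parameter $\Lambda$ is therefore at most a power of $Q$. The minimization costs $\tO(n^2\cdot n+n^{2.5})=\tO(n^3)$ operations. Lemma~\ref{common} completes the proof.
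\end{IEEEproof}

\section{Lower bounds}
\label{sec:low}
The first proposition shows that, for source coding with $m+n\ge k^{1.5}$ and sufficiently small inverse polynomial error, Theorem~\ref{main}(a) is optimal up to logarithmic factors.

\begin{proposition}
Let $m,n\ge2$, $\lambda=1/2$, $\nu=1$ and $\varepsilon\le1/(14mn)$. Suppose that an algorithm estimates $\min\Theta$ with error at most $\varepsilon$, with probability at least $2/3$, for every source of this size. Then on some instance it reads at least $mn/9$ entries of $d$ on average.
\end{proposition}
\begin{IEEEproof}
Number the letters of each alphabet consecutively. Let $d(x,y)=0$ if $x\equiv y\pmod k$, and $d(x,y)=1$ otherwise. Let $P_X$ give mass $1/k$ to each residue class, uniformly within the class. Then $P_X(x)\ge1/(2m)$. By symmetry and concavity, any $p$ that gives mass $1/k$ to each class is optimal.

Fix a pair with $d(x,y)=1$ and an optimal $p$ with $p_y=1/k$. Changing this distortion to zero raises $(Ap)_x$ by $(1-1/e)/k$. Since $Ap\le1$, it raises $\Phi(p)$ by more than $1/(7mk)$. Since $\Phi\le1$, it lowers $\min\Theta$ by more than $2\varepsilon$. On the original instance the algorithm must therefore read this entry with probability at least $1/3$. At least $mn/3$ entries are of this kind.
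\end{IEEEproof}

The second proposition shows that a faster high precision algorithm for large reproduction alphabets would also solve linear feasibility problems of the same shape faster.

\begin{proposition}
Let $M\in[-1,1]^{r\times n}$, and suppose that $Mp=0$ for some probability vector $p$. In $O(rn)$ operations one can construct a source with $2r$ letters and $n$ reproduction letters with the following property. For $\lambda=1/2$ and $\nu=1$, every $q$ with $\Theta(q)\le\min\Theta+\varepsilon$ satisfies $\|Mq_Y\|_2^2\le32r\varepsilon$.
\end{proposition}
\begin{IEEEproof}
For $x=(i,\pm)$ put $a_{xy}=1\pm M_{iy}/2$ and $\bar a_x=\max_ya_{xy}$. Let $d(x,y)=\log(\bar a_x/a_{xy})$, and let $P_X(x)$ be proportional to $\sqrt{\bar a_x}$. With $t=Mp$, the function $\Phi(p)$ is a constant multiple of
\[
\sum_i\Big(\sqrt{1+t_i/2}+\sqrt{1-t_i/2}\Big)\le2r-\|t\|_2^2/16,
\]
and the value $2r$ is attained. By Lemma~\ref{common}, $q_Y$ is $\varepsilon$-optimal. Hence $1-\|Mq_Y\|_2^2/(32r)\ge e^{-\varepsilon}\ge1-\varepsilon$.
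\end{IEEEproof}

\appendices
\section{Proof of Lemma~\ref{norm}}\label{app:norm}
Subadditivity of $z^\beta$ gives, for probability vectors,
\begin{equation}
\Phi(p)\le\sum_jp_j^\beta\Phi(e_j)\le n^{1-\beta}\max_j\Phi(e_j).\label{vertex}
\end{equation}
If $(1-\beta)\log n\le\varepsilon$, the best unit vector is $\varepsilon$-optimal, and it is found in $O(N)$ operations. Otherwise $n\ge2$ and $1-\beta\ge1/Q$.

Divide each row by its largest entry and absorb the factor into $P_i$. Then scale $P$ so that $\max_j\Phi(e_j)=1$, which forces $P_i\le1$. Deleting the rows with $P_i<\varepsilon/(4m)$ lowers $\Phi$ on probability vectors by at most $\varepsilon/4\le\varepsilon\Phi^*/4$. An $(\varepsilon/2)$-optimal vector for the remaining rows is thus $\varepsilon$-optimal for the original problem. Scale $P$ again to obtain (\ref{normal}). We keep the original value of $m$ in the bounds.

For a probability vector $\bar p$, the minimum of $F(r\bar p)$ over $r\ge0$ is attained at $r=\Phi(\bar p)^{1/(1-\beta)}$. Its value is $-r(1-\beta)/\beta$. Hence $r^*:=|p^*|=(\Phi^*)^{1/(1-\beta)}$, which lies in $[1,n]$ by (\ref{vertex}). This proves (a).

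Next, $\Phi(p)\le|p|^\beta\Phi^*$ gives $\gap(p)\ge r^*\ell(|p|/r^*)$. For $t\ge1$, comparison of second derivatives gives $\ell(t)\ge(1-\beta)\psi(t)$. Thus $\ell(t)\ge(1-\beta)(t/2-1)$ for all $t\ge0$, which proves (b).

Finally, if $\gap(p)\le\eta$, then
\[
\Phi(p/|p|)^{1/(1-\beta)}\ge r^*-\frac{\beta\eta}{1-\beta}\ge r^*(1-\varepsilon/2)\ge r^*e^{-\varepsilon}.
\]
This proves (c).\hfill\IEEEQED

\section{Proofs of Lemmas~\ref{ext} and~\ref{tri}}\label{app:scalar}
\begin{IEEEproof}[Proof of Lemma~\ref{ext}]
Let $f_0(z)=\ell(1+|z|)$. Define $f(z)=\ell(1+z)$ for $z\ge-1/2$. For $z<-1/2$, let $f$ be $f_0$ plus the affine function that makes $f$ continuously differentiable. Then $f_0''\le f''\le9f_0''$ almost everywhere, so
\[
f_0\le f\le9f_0,\qquad|f'|\le9|f_0'|\le9.
\]
Convexity and $f(0)=0$ give $f(tz)\ge tf(z)$ for $t\ge1$. This is the second condition in (\ref{auto}).

On $z>0$, the function $f_0'$ is concave and increasing and vanishes at zero. Hence $zf_0'/2\le f_0\le zf_0'$. For $h_0=\sqrt{f_0}$ and $\kappa(z)=h_0(z)/z$, this reads $h_0'\le\kappa\le2h_0'$. In particular $\kappa$ is nonincreasing. Also $|(\sqrt f)'(z)|\le9h_0'(|z|)\le9\kappa(|z|)$ for $z\ne0$. With $s=|z-z'|$ we obtain
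\[
\big|\sqrt{f(z)}-\sqrt{f(z')}\big|\le18\int_0^{s/2}\kappa(t)\,dt\le36h_0(s/2)\le36\sqrt{f(z-z')}.
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{tri}]
Fix a row and put $a=(Aw)_i/(Au)_i$ and $z=(Ap)_i/(Au)_i$. Then $a\ge1/M$ and $z\ge a/2$. After division by $P_i(Au)_i^\beta$, the contributions of this row to $B(p,u)$, $B(w,u)$ and $B(p,w)$ are $\ell(z)$, $\ell(a)$ and
\[
b=\ell(z)-\ell(a)-\ell'(a)(z-a).
\]
We show that $b\le9M\{\ell(z)+\ell(a)\}$. If $a$ lies between $1$ and $z$, then $b\le\ell(z)$. Two cases remain.

Suppose $a\ge1$ and $z<a$. The function $\ell''$ is decreasing and $\ell''(a/2)\le4\ell''(a)$. Hence
\[
b\le2\ell''(a)(a-z)^2\le4\ell''(a)\{(a-1)^2+(|1-z|^+)^2\}\le8\{\ell(a)+\ell(z)\}.
\]

Suppose $a<1$ and $z>a$. Concavity of $t^{1-\beta}$ gives $|\ell'(a)|\le(1-\beta)(1/a-1)\le(1-\beta)M(1-a)$. Therefore
\[
b\le\ell(z)+M(1-\beta)\{(1-a)^2+(1-a)|z-1|^+\}.
\]
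We have $(1-\beta)(1-a)^2\le2\ell(a)$. For $1\le z\le2$ we have $(1-\beta)(z-1)^2\le8\ell(z)$, so $(1-\beta)(1-a)(z-1)\le\ell(a)+4\ell(z)$. For $z\ge2$, convexity gives $(1-\beta)(z-1)\le8\ell(z)$. In all cases $b\le\ell(z)+M\{3\ell(a)+8\ell(z)\}$, as required.
\end{IEEEproof}

\section{Proof of Corollary~\ref{rate}}\label{app:rate}
The expressions in braces in (\ref{GDK}) and (\ref{GCK}) are minima of affine functions of $(\lambda,\mu)$, so they are jointly concave. We first restrict them to a rectangle.

For a source, $0\le\min\Theta_{\rm s}^{(\lambda,\mu)}\le\log n$. The exponent vanishes for $R\ge\log n$, so assume $R\le\log n$. A value $\mu>(\log n)/\Delta$ is no better than $\mu=0$.

For a channel, subtract $\min_xc(x)$ from $c$ and $\Gamma$. Then $-\log n\le\min\Theta^{(\lambda,\mu)}\le0$, and we may assume $\mu\le(\log n)/\Gamma$. For $R>\log n$, the definition gives $G_{\rm DK}(R,\Gamma)=G_{\rm DK}(\log n,\Gamma)+R-\log n$. In both cases the remaining function varies by at most $V=3\log n$ on a rectangle.

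Consider ternary search for a concave function on $[0,1]$ that varies by at most $V$ and is evaluated with error at most $\varepsilon'$. Compare the two trisection points and discard the outer third next to the smaller estimate. By concavity, this lowers the supremum by at most $2\varepsilon'$.

After $t\ge3$ steps the interval $[a,b]$ has length $(2/3)^t$. Evaluate the function at $a$ if $a\ge1/3$, and at $b$ otherwise. By concavity, this value is within $3V(2/3)^t$ of the supremum on $[a,b]$. The total error is at most $(2t+1)\varepsilon'+3V(2/3)^t$, and only interior points are evaluated.

Use this search over $\mu$ inside a search over $\lambda$; the partial supremum is concave in $\lambda$. This takes $O(\log^2Q)$ evaluations, each with error of order $\varepsilon/\log^2Q$. Theorem~\ref{main} with $\nu=\mu/\lambda$ supplies them. Repeating each call $O(\log Q)$ times makes all of them correct with probability at least $2/3$.\hfill\IEEEQED

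\end{document}
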